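# Identifying Weight-Variant Latent Causal Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-variant latent causal models are linear Gaussian models whose weights and noise depend on an observed variable and which are seen through an unknown invertible map. The main theorem of Liu et al. (2026) asserts that their latent variables are identifiable up to permutation and scaling, given enough variation and a reference condition at which all weights vanish. We show that this statement is false, already for two variables with linear weight functions, so it cannot be proved as published. We then give a short, self-contained proof of a sharp replacement. The published assumptions determine the standardized latent variables up to a rotation. Among models that satisfy all of those assumptions, the published conclusion holds if and only if no two nodes of the latent Markov network have the same closed neighborhood. The identifiability proof consists of an inclusion of vector spaces, a degree count, and one use of the product rule.

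## 1 Introduction

Causal representation learning seeks latent variables, together with their causal relations, from observations that mix them. When the latent variables are conditionally independent, nonlinear ICA recovers them from the way their distribution changes with an auxiliary variable $\mathbf u$ (Hyvärinen et al., 2019; Khemakhem et al., 2020). Causal relations add a difficulty, because a fixed linear influence can be moved into the mixing function.

Liu et al. (2026), first circulated in 2022, address this by letting the weights depend on $\mathbf u$ and vanish at $\mathbf u=\mathbf 0$. Their argument first applies nonlinear ICA to the noise variables. It then identifies the causal variables up to an affine map, and finally compares the two results entry by entry. A search for a shorter argument leads to the following question:

*What exactly does a reference condition with vanishing weights identify?*

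- It does not remove rotations. Section 3 gives two models that satisfy every published assumption, share their causal graph, and generate the same data, although their latent variables are not related by permutation and scaling.
- Section 4 proves the published conclusion when the latent Markov network has no twins and the estimated model meets the same rank condition as the true one. The proof invokes no earlier identifiability result. It needs neither the rank condition on the noise nor Taylor expansions of the weights.
- Section 5 shows that neither restriction can be dropped. Every true model with twins violates the conclusion. Without the rank condition on the estimate, so does every true model with at least two latent variables.

## 2 Related work

We group earlier work by the ideas that the proof takes from it.

**Nonlinear ICA.** Removing the mixing function through likelihood ratios is standard (Hyvärinen et al., 2019; Khemakhem et al., 2020). The degree count in our Step II is due to Sorrenson et al. (2020) and is also Step II of Liu et al. (2026); we only shorten it. It is classical that whitening leaves an orthogonal ambiguity (Comon, 1994), and that changing variances can remove it (Pham and Cardoso, 2001).

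**Changes of Causal Mechanisms.** Buchholz et al. (2023) identify linear Gaussian latent models from perfect single-node interventions. For general changes, Jin and Syrgkanis (2023) and Ng et al. (2025) obtain identifiability up to mixing with certain parents. The closest statistical result is Theorem 3 of Zhang et al. (2024). With a sparsest estimated Markov network, it recovers each variable up to mixing with those whose closed neighborhoods contain its own. In our setting, the reference condition improves containment to equality. Zheng et al. (2026) remove a rotation by an analogous distinctness condition, placed on the mixing Jacobian.

**Symmetries of Graphical Models.** Draisma et al. (2013, Theorem 1.1) determine the linear maps that preserve a Gaussian graphical model, using the structure theory of algebraic groups. Our Step III is a direct proof of an orthogonal version of their result. It is akin to the Lie algebra computation in their Proposition 2.2, and to the use of rank-one projections by Ortiz and Paulsen (2015, Proposition 3.1).

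To our knowledge, the counterexample and the exact criterion for weight-variant models have not appeared before.

## 3 Indeterminacies in Weight-Variant Latent Causal Models

### 3.1 The Model and the Published Claim

Let $\mathbf u$ range over a subset $U$ of a Euclidean space, with $\mathbf 0\in U$. Label the latent variables $\mathbf z\in\mathbb R^n$ in a causal order. The model is

$$
n_i\sim\mathcal N\big(\beta_{i,1}(\mathbf u),\beta_{i,2}(\mathbf u)\big),\qquad
z_i=\sum_{j<i}\lambda_{j,i}(\mathbf u)z_j+n_i,\qquad
\mathbf x=\mathbf f(\mathbf z,\boldsymbol\varepsilon),
\tag{1}
$$

where the $n_i$ are independent given $\mathbf u$ and have positive variances. Their natural parameters $\beta_{i,1}/\beta_{i,2}$ and $-1/(2\beta_{i,2})$ form a vector $\boldsymbol\eta_{\mathbf n}(\mathbf u)\in\mathbb R^{2n}$.

Write $i\sim j$ if the $(i,j)$ entry of $\operatorname{Cov}(\mathbf z\mid\mathbf u)^{-1}$ is nonzero for some $\mathbf u$. This relation is the *Markov network* of the model. Note that $i\sim i$ always holds. The sufficient statistic $\mathbf T(\mathbf z)\in\mathbb R^k$ lists all the $z_i$ and the distinct products $z_iz_j$ with $i\sim j$, so that

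$$
\log p(\mathbf z\mid\mathbf u)=\mathbf T(\mathbf z)^{T}\boldsymbol\eta_{\mathbf z}(\mathbf u)-\log Z(\mathbf u).
\tag{2}
$$

The assumptions of Liu et al. (2026) are as follows.

- **(i)** The noise $\boldsymbol\varepsilon$ is independent of $(\mathbf z,\mathbf u)$ and has a finite density.
- **(ii)** The map $\mathbf f$ is smooth and invertible.
- **(iii)** The map $\boldsymbol\eta_{\mathbf n}$ takes $2n+1$ affinely independent values.
- **(iv)** The map $\boldsymbol\eta_{\mathbf z}$ takes $k+1$ affinely independent values.
- **(v)** Every weight satisfies $\lambda_{j,i}(\mathbf 0)=0$.

Their (v) also asks that the weights have Taylor expansions. Our counterexample meets this requirement and our positive results do not need it; see also Appendix A.5.

An *estimate* is a second model of the form (1), of some latent dimension $m$, that satisfies (i), (ii) and (v) and gives the same $p(\mathbf x\mid\mathbf u)$ for every $\mathbf u\in U$. We mark its quantities with hats. By (ii), both $\mathbf z$ and $\hat{\mathbf z}$ are functions of $\mathbf x$ alone. Theorem 1 of Liu et al. (2026) claims that, if the true model satisfies (i)–(v), then

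$$
\mathbf z=\mathbf P\hat{\mathbf z}+\mathbf c
\tag{3}
$$

for a scaled permutation matrix $\mathbf P$ and a constant vector $\mathbf c$.

### 3.2 Rotation Indeterminacy in Causal Representations

Take $U=(-\frac13,\frac13)^5$, and put $a=1+u_1$, $b=1-u_2$ and $s=1+u_3$. These are positive and $ab<2$. With a standard normal $\varepsilon$, consider

$$
\begin{gathered}
n_1\sim\mathcal N(u_4,\;sb),\qquad n_2\sim\mathcal N\big(u_5,\;sa(2-ab)\big),\\
z_1=n_1,\qquad z_2=u_1z_1+n_2,\qquad \mathbf x=(z_1,z_2,\varepsilon).
\end{gathered}
\tag{4}
$$

**Proposition 1.** *The variables $\hat z_1=z_1+z_2$ and $\hat z_2=z_2-z_1$ define an estimate of model (4), with graph $\hat z_1\to\hat z_2$ and weight $\hat\lambda_{1,2}(\mathbf u)=u_2$. Both models satisfy (i)–(v), and (3) fails.*

**Proof sketch.** The residual $\hat z_2-u_2\hat z_1$ is uncorrelated with $\hat z_1$. The rank conditions hold because the latent laws fill an open set of bivariate Gaussians. See Appendix A.1.

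**Where the published proof fails.** Its Step I subtracts log-densities at the same $\mathbf x$ and different $\mathbf u$, and factors out the sufficient statistic of the noise. This treats $\mathbf n$ as a function of $\mathbf x$ alone. However, $n_i=z_i-\sum_j\lambda_{j,i}(\mathbf u)z_j$ changes with $\mathbf u$ when $\mathbf x$ is fixed. The conclusion of that step is false in our example, where $\hat n_1=an_1+n_2$.

The root $z_1$ is not recovered, so the example also contradicts part (a) of the partial identifiability theorem in their Section 5. With the observation noise made additive or omitted, it applies as well to Theorem 3.1 of Liu et al. (2024a) and Theorem 3.1 of Liu et al. (2024b).

## 4 Identifiable Causal Representations without Twins

Call distinct nodes $i$ and $j$ *twins* if they have the same closed neighborhood, that is, $\{r:r\sim i\}=\{r:r\sim j\}$. A *twin class* consists of a node and all its twins. Standardize each variable at the reference condition:

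$$
w_i=\frac{z_i-\mathbb E(z_i\mid\mathbf u=\mathbf 0)}{\sqrt{\operatorname{Var}(z_i\mid\mathbf u=\mathbf 0)}},
$$

and define $\hat{\mathbf w}$ from $\hat{\mathbf z}$ in the same way.

**Theorem 2.** *Let the true model satisfy (i), (ii), (iv) and (v), and consider any estimate.*

- **(a)** *We have $\mathbf w=\mathbf Q\hat{\mathbf w}$ for a constant matrix with $\mathbf Q\mathbf Q^T=\mathbf I_n$. Moreover $\hat k\ge k$, with equality exactly when the estimate satisfies (iv).*
- **(b)** *If the estimate satisfies (iv), then $m=n$ and each $\hat z_l$ is an affine function of the variables in a single twin class. Every $z_i$ without a twin is recovered up to scaling and shift. In particular, (3) holds if there are no twins.*

**Proof sketch.** The span of the constants and the log-likelihood ratios is determined by the data. By (iv), it contains both $w_i$ and $w_i^2$. Its elements have degree at most two in $\hat{\mathbf w}$, so $w_i$ has degree one, and (v) makes the rows of the resulting matrix orthonormal. In case (b), the span is preserved by $\hat w_l\,\partial/\partial\hat w_l$. Applying this operator to one product shows that any two variables mixed by $\hat w_l$ are twins. The full proof is in Appendix A.2.

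**Assumption (iv) on the estimate.** By part (a), an estimate satisfies (iv) exactly when its sufficient statistic is as short as possible. The condition can therefore be imposed without knowing the true graph or the true dimension.

**Insights.** Twins are adjacent, and any further neighbor of one of them completes a triangle. Hence a connected, triangle-free Markov network on at least three nodes has no twins. This covers the running example of Liu et al. (2026) and the graphs of their synthetic experiments with three, four and five variables. In a complete network, including a single edge, all nodes are twins.

With additional information, part (a) alone gives (3) for every graph.

**Corollary 3.** *In the setting of Theorem 2(a), let $m=n$. Then (3) holds in either of the following cases:*

- **(a)** *each $\hat z_i$ is a function of $z_1,\dots,z_i$;*
- **(b)** *the weights of both models vanish at a second point $\mathbf u^*$, and the ratios $\beta_{i,2}(\mathbf u^*)/\beta_{i,2}(\mathbf 0)$ are pairwise distinct.*

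**Proof sketch.** In case (a), $\mathbf Q$ is triangular. In case (b), its columns are eigenvectors of a diagonal matrix with distinct entries. See Appendix A.3.

Case (a) formalizes the alignment of causal orders that Liu et al. (2026, Section 3.4) expect from fixing an order in the estimate. Proposition 1 shows that this alignment is a separate assumption.

## 5 Twins and the Limits of Identifiability

Every ambiguity that Theorem 2 leaves in dimension $n$ does occur, up to relabeling and rescaling.

**Theorem 4.** *Let the true model satisfy (i)–(v), and let $\mathbf Q$ be an orthogonal $n\times n$ matrix.*

- **(a)** *There is an estimate with $\mathbf w=\mathbf Q\hat{\mathbf w}$.*
- **(b)** *Suppose that $Q_{ij}=0$ whenever $i$ and $j$ lie in different twin classes. Then this estimate has the same Markov network as the true model and satisfies (iv). If $\mathbf Q$ is also sufficiently close to $\mathbf I$, it satisfies (iii).*

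*Consequently, (3) holds for all estimates satisfying (i)–(v) if and only if the true Markov network has no twins.*

**Proof sketch.** Successive regression writes any nondegenerate Gaussian vector in the form (1). Rotation preserves independence of the standardized variables at $\mathbf u=\mathbf 0$, and rotation within twin classes also preserves the network. See Appendix A.4.

**Insights.** By part (a), matching the data with a fully connected prior and freely varying weights excludes no rotation, even when (v) is enforced exactly. The sparsity of the estimate is what separates nodes that are not twins.

## 6 Conclusion

A reference condition with vanishing weights reduces an affine ambiguity to an orthogonal one. A sparsest estimate reduces it further, to rotations among twins, and the published assumptions allow no further reduction. Identifiability up to permutation and scaling thus holds exactly for twin-free networks, where it has a short proof that never identifies the noise variables.

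## Appendix A

### A.1 The Proof of Proposition 1

Put

$$
\hat n_1=\hat z_1=an_1+n_2,\qquad
\hat n_2=\hat z_2-u_2\hat z_1=(ab-2)n_1+bn_2 .
$$

Given $\mathbf u$, these are jointly Gaussian, with positive variances $2sa$ and $2sb(2-ab)$. Their covariance is

$$
a(ab-2)\cdot sb+b\cdot sa(2-ab)=0,
$$

so they are independent. Thus $\hat{\mathbf z}$ follows (1) with weight $u_2$. The map

$$
\hat{\mathbf f}(\hat{\mathbf z},\varepsilon)=\Big(\frac{\hat z_1-\hat z_2}{2},\ \frac{\hat z_1+\hat z_2}{2},\ \varepsilon\Big)
$$

returns the same $\mathbf x$. Assumptions (i), (ii) and (v) are immediate for both models.

For (iii) and (iv), expand the parameters of (4) at $\mathbf 0$:

$$
(\lambda_{1,2},\beta_{1,2},\beta_{2,2},\beta_{1,1},\beta_{2,1})
=(u_1,\ 1-u_2+u_3,\ 1+u_2+u_3,\ u_4,\ u_5)+O(\|\mathbf u\|^2).
$$

The linear part is invertible. By the inverse function theorem, the laws $p(\mathbf z\mid\mathbf u)$ include a nonempty open set of nondegenerate bivariate Gaussians. So do the laws of $\hat{\mathbf z}$, which is a fixed invertible linear image of $\mathbf z$.

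Both $\boldsymbol\eta_{\mathbf z}\in\mathbb R^5$ and $(\lambda_{1,2},\boldsymbol\eta_{\mathbf n})\in\mathbb R\times\mathbb R^4$ are coordinate systems on these Gaussians. In each model, therefore, the ranges of $\boldsymbol\eta_{\mathbf z}$ and $\boldsymbol\eta_{\mathbf n}$ have nonempty interior. This gives (iv) and (iii).

Finally, $z_1=(\hat z_1-\hat z_2)/2$ depends on both estimated variables, so (3) fails. ∎

### A.2 The Proof of Theorem 2

By (i) and (ii), the likelihood ratio of $\mathbf x$ between $\mathbf u$ and $\mathbf 0$ equals $p(\mathbf z\mid\mathbf u)/p(\mathbf z\mid\mathbf 0)$, and likewise for the estimate. It is positive, so all values of $\mathbf u$ give the same null sets. We identify functions of $\mathbf x$ that agree almost surely. Since $\mathbf w$ has a density, a polynomial in $\mathbf w$ determines its coefficients, and the same holds for $\hat{\mathbf w}$.

**Step I: the data determine a space of quadratics.** Let $\mathcal L$ be the span of $1$ and the log-likelihood ratios. It is the same for both models. Let $\mathcal M$ be the span of $1$ and the entries of $\mathbf T(\mathbf z)$, that is,

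$$
\mathcal M=\operatorname{span}\{1,\ w_i,\ w_iw_j\ (i\sim j)\},
$$

and define $\hat{\mathcal M}$ likewise from the estimate and its own network.

By (2), each log-likelihood ratio is $\mathbf T(\mathbf z)^T(\boldsymbol\eta_{\mathbf z}(\mathbf u)-\boldsymbol\eta_{\mathbf z}(\mathbf 0))$ plus a constant. Thus $\mathcal L\subseteq\mathcal M$. Equality means that these differences span $\mathbb R^k$, which is (iv). The same reasoning applies to the estimate, so

$$
\mathcal M=\mathcal L\subseteq\hat{\mathcal M},
\tag{5}
$$

with equality exactly when the estimate satisfies (iv). The dimensions are $k+1$ and $\hat k+1$, which proves the second assertion of (a).

**Step II: a degree count.** Both $w_i$ and $w_i^2$ lie in $\mathcal M$. By (5), $w_i$ is a polynomial in $\hat{\mathbf w}$ whose square has degree at most two, so it is affine in $\hat{\mathbf w}$. By (v), both $\mathbf w$ and $\hat{\mathbf w}$ have mean zero and identity covariance at $\mathbf u=\mathbf 0$. Hence $\mathbf w=\mathbf Q\hat{\mathbf w}$ with $\mathbf Q\mathbf Q^T=\mathbf I_n$. This proves (a), and shows that $n\le m$.

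**Step III: the product rule.** Now let the estimate satisfy (iv). Exchanging the two models gives $m=n$, so $\mathbf Q$ is orthogonal. Let $\mathbf q$ be its $l$-th column. Then $\hat w_l=\mathbf q^T\mathbf w$ and $\partial w_j/\partial\hat w_l=q_j$.

The operator $\hat w_l\,\partial/\partial\hat w_l$ multiplies each monomial in $\hat{\mathbf w}$ by a constant. It therefore preserves $\hat{\mathcal M}=\mathcal M$. So, whenever $r\sim j$,

$$
\hat w_l\,\frac{\partial(w_jw_r)}{\partial\hat w_l}
=(\mathbf q^T\mathbf w)(q_jw_r+q_rw_j)\in\mathcal M.
\tag{6}
$$

Suppose that $q_iq_j\ne0$ and $r\sim j$. We claim that $r\sim i$. This is trivial if $i\in\{j,r\}$. Otherwise, the coefficient of $w_iw_r$ in (6) is $q_iq_j$, or $2q_iq_j$ when $r=j$. It is nonzero, so $r\sim i$.

By symmetry, $i$ and $j$ have the same closed neighborhood. Each column of $\mathbf Q$ is thus supported in one twin class. If $i$ has no twin, choose $l$ with $Q_{il}\neq0$; then $\hat w_l=\pm w_i$. If there are no twins at all, $\mathbf Q$ is a signed permutation matrix, and undoing the standardization gives (3). ∎

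### A.3 The Proof of Corollary 3

By Theorem 2(a), $\hat{\mathbf w}=\mathbf Q^T\mathbf w$ with $\mathbf Q$ orthogonal.

In case (a), $\mathbf Q^T$ is lower triangular, because the $w_j$ are independent and nonconstant at $\mathbf u=\mathbf 0$. A triangular orthogonal matrix is diagonal.

In case (b), the matrices $\mathbf R=\operatorname{Cov}(\mathbf w\mid\mathbf u^*)$ and $\hat{\mathbf R}=\operatorname{Cov}(\hat{\mathbf w}\mid\mathbf u^*)$ are diagonal and satisfy $\mathbf R\mathbf Q=\mathbf Q\hat{\mathbf R}$. Each column of $\mathbf Q$ is therefore an eigenvector of $\mathbf R$. The diagonal entries of $\mathbf R$ are the given distinct ratios, so $\mathbf Q$ is a signed permutation matrix. ∎

### A.4 The Proof of Theorem 4

**Part (a).** Let $\mathbf D$ be the diagonal matrix of standard deviations of $\mathbf z$ at $\mathbf u=\mathbf 0$. Set

$$
\hat{\mathbf z}=\mathbf D\mathbf Q^T\mathbf D^{-1}\mathbf z,\qquad
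\hat{\mathbf f}(\hat{\mathbf z},\boldsymbol\varepsilon)=\mathbf f(\mathbf D\mathbf Q\mathbf D^{-1}\hat{\mathbf z},\boldsymbol\varepsilon).
$$

This leaves $\mathbf x$ unchanged and preserves (i) and (ii).

For each $\mathbf u$, regress $\hat z_i$ on $\hat z_1,\dots,\hat z_{i-1}$ and a constant. Let $\hat\lambda_{j,i}(\mathbf u)$ be the slopes, and let $\hat n_i$ be the residual plus the intercept. The $\hat n_i$ are jointly Gaussian, uncorrelated and nondegenerate, so we obtain a model of the form (1).

At $\mathbf u=\mathbf 0$, the covariance of $\hat{\mathbf z}$ is the diagonal matrix $\mathbf D^2$. Hence all slopes vanish there, which is (v), and $\hat{\mathbf w}=\mathbf Q^T\mathbf w$.

**Part (b).** Whether $i\sim j$ in the true network depends only on the twin classes of $i$ and $j$. So, for $i\sim j$, the product $\hat w_i\hat w_j$ is a combination of products $w_rw_t$ with $r\sim t$, and conversely. Therefore

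$$
\mathcal M=\operatorname{span}\{1,\ \hat z_i,\ \hat z_i\hat z_j\ (i\sim j)\}.
$$

The change of variables has determinant $\pm1$, so $\log\hat p(\hat{\mathbf z}\mid\mathbf u)=\log p(\mathbf z\mid\mathbf u)\in\mathcal M$. Thus only products $\hat z_i\hat z_j$ with $i\sim j$ occur in the estimated log-density, and $\hat{\mathcal M}\subseteq\mathcal M$. Together with (5), this shows that the networks agree and that the estimate satisfies (iv).

Fix $2n+1$ points that witness (iii) for the true model. The determinant of the $2n$ differences of $\hat{\boldsymbol\eta}_{\mathbf n}$ at these points is continuous in $\mathbf Q$. It is nonzero at $\mathbf Q=\mathbf I$, where the estimate is the true model. Hence (iii) holds near $\mathbf I$.

**The equivalence.** If there are no twins, Theorem 2(b) gives (3). If $i$ and $j$ are twins, let $\mathbf Q$ rotate the $(i,j)$ plane through a small nonzero angle. The resulting estimate satisfies (i)–(v), while $z_i$ depends on both $\hat z_i$ and $\hat z_j$. ∎

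### A.5 Understanding the Assumptions

**Taylor expansions.** The weights in Proposition 1 are linear. Replacing each $u_i$ by $\frac14\sin u_i$ gives a counterexample on $U=\mathbb R^5$ with everywhere convergent series.

In Theorem 4, the new weights are rational functions of the true weights and variances, with nonvanishing denominators. They are real analytic whenever those are. If $U$ is finite, every function on $U$ is the restriction of a polynomial. In either case, Theorem 4 also holds when estimates must have analytic weights.

**The reference condition.** Like the published proof, we match distributions at every $\mathbf u$, including $\mathbf 0$. If $U$ is open and connected and all parameters of both models are real analytic, matching on a nonempty open subset suffices for Theorem 2. Indeed, an affine relation among the natural parameters on that subset would extend to $U$, so (iv) holds on the subset. Step I and the degree count, with a base point in the subset, give $\mathbf z=\mathbf A\hat{\mathbf z}+\mathbf c$. The resulting identities between means and covariances extend analytically to $\mathbf 0$, and the rest of the proof is unchanged.

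If only finitely many nonzero points are matched, (v) places no restriction on the weights at those points, by polynomial interpolation.

**The sufficient statistic.** One could instead define $\mathbf T$ from the moral graph of the causal graph. Assumption (iv) would then force every listed product to have a nonzero coefficient for some $\mathbf u$, so the moral graph would equal the Markov network. Proposition 1 and Theorem 2 hold under this reading as well.
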